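# When deep determinism matters: a classification of testable mechanisms among categorical and continuous variables

Claude

*Autonomous unpublished manuscript*

## Summary

Tests of mechanistic interaction usually assume *deep determinism*: that a binary response is a function of the causal factors and of an unobserved context. We determine exactly when this assumption affects what data can reveal, and when a complete test is feasible. We consider every hypothesis specifying which factors may share a pathway, for any number of factors, ordered or unordered, with arbitrary numbers of levels.

The hypotheses fall into two classes. The first consists of those that two deletion rules reduce to a single pathway, a star or a triangle. For these, deep determinism adds no observable constraint to non-signalling monotone pathways. A linear programme of size proportional to the risk table gives a necessary and sufficient test, and a sharp bound on the prevalence of interaction. This settles the case of three-way interaction among three ordered or continuous factors.

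For every other hypothesis, the tests implied by deep determinism include a copy of every two-party, binary-outcome Bell inequality. Some of them fail without determinism, and complete testing is NP-hard.

## 1 Introduction

Consider a binary response $Y$ and causal factors $X=(X_1,\dots,X_n)$. Berzuini and Dawid (2013) call the system *deeply deterministic* if, under interventions on $X$,

$$Y=f(X,V) \tag{1}$$

for some function $f$ and some context variable $V$, which need not be observed. For two factors, possibly continuous, they show that an excess risk in a dichotomised table can establish that the factors act through a common mechanism. They also warn that (1) is a substantive assumption.

This leaves two questions. First, which risk surfaces force a given set of factors to share a mechanism? An excess risk condition is only sufficient, and dichotomisation discards most of the surface. Second, which of these conclusions survive if there is no variable $V$ at all?

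We show that one combinatorial condition governs both questions. Complete tests of polynomial size exist exactly when deep determinism is dispensable, and we list the hypotheses for which this happens.

Section 2 defines pathway hypotheses. Section 3 restates them without a context variable, and Section 4 connects them to observational data. The classification is stated and proved in Section 5. Section 6 gives a finite-sample test for continuous factors. The remaining sections discuss examples and earlier work, and exhibit a three-way interaction that no $2\times2\times2$ subtable reveals.

## 2 Pathways and coaction

Until further notice, factor $i$ has levels $0,\dots,m_i$, with $m_i\ge1$. Let $\mathcal X$ be the set of all configurations, or *cells*, and $\mathcal X_h$ the set of configurations, or *doses*, of a subset $h$ of the factors.

A factor is *graded* if its effect on $Y$ is assumed non-decreasing, and *nominal* if nothing is assumed about its effect. Write $x\preceq x'$ if $x_i\le x_i'$ for each graded factor and $x_i=x_i'$ for each nominal factor. "Non-increasing" always refers to this order.

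It is convenient to work with non-occurrence. The *surface* $S(x)$ is the probability of $Y=0$ when $X$ is set to $x$. A *pattern* is a non-increasing function with values in $\{0,1\}$. Under (1), each context $v$ has a pattern $g=1-f(\cdot,v)$, and $S$ is the average of these patterns.

**Definition 2.1 (Pathway hypothesis).** A *hypothesis* $H$ is a family of sets of factors, called *pathways*, such that every factor lies in some pathway and no pathway contains another. A pattern $g$ *obeys* $H$ if

$$g(x)=\prod_{h\in H}G_h(x_h)$$

for some patterns $G_h$ on $\mathcal X_h$. We write $\mathcal D(H)$ for the set of mixtures of patterns obeying $H$.

Thus the outcome occurs when at least one pathway is triggered ($G_h=0$), and each pathway responds only to its own factors. Under deep determinism, the surface proves the existence of a mechanism forbidden by $H$ if and only if $S\notin\mathcal D(H)$.

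**Example (Coaction).** Let all factors be graded. A pattern fails to obey $H$ exactly when it has a minimal zero $x$ whose non-zero coordinates lie in no single pathway. Among the cells $x'\preceq x$, the outcome occurs only at $x$. Within this range, any two of those factors therefore strongly coact in the sense of Berzuini and Dawid, when the rest are held at $x$.

**Example (Three-way interaction).** For three graded factors, the *triangle* $\{1,2\},\{2,3\},\{3,1\}$ allows all pairwise mechanisms. To refute it is to establish a three-way interaction.

**Example (Separate action over time).** For graded factors, the *star* is $\{1,2\},\{1,3\},\dots,\{1,n\}$. Let $X_1$ be follow-up time and let $Y$ indicate an event by that time. The star then says that the event time is the earliest of $n-1$ possibly dependent times, each governed by one exposure.

## 3 Monotonicity without determinism

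Adding noise does not remove deep determinism. Suppose that $S(x)=E\prod_h q_h(x_h,V)$, with non-increasing probabilities $q_h$. Then $S\in\mathcal D(H)$, because we can add independent uniform variables $U_h$ to the context and put $G_h=1\{U_h\le q_h\}$. We must therefore do without $V$ itself.

Imagine that each pathway can be dosed and observed separately. A *schedule* for $h$ is a possibly empty chain of doses $y_1\prec\dots\prec y_r$ in $\mathcal X_h$. We escalate along it and record when the pathway is first triggered. An *experiment* selects one schedule for each pathway.

**Definition 3.1 (Free system).** A *free system* for $H$ assigns to each experiment a joint law for binary variables $G_h(y)$, one for each scheduled dose, such that:

1. *(monotonicity)* the variables are non-increasing along each schedule;
2. *(no signalling)* deleting doses from the schedules gives the corresponding marginal law.

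Its surface $S(x)$ is the probability that no pathway is triggered when each $h$ receives the single dose $x_h$. We write $\mathcal F(H)$ for the set of these surfaces.

No joint law is postulated for the responses of a pathway to incomparable doses. Clearly $\mathcal D(H)\subseteq\mathcal F(H)$.

For an algebraic description, regard the $G_h(y)$ as indeterminates. Consider polynomials in which each monomial contains at most one indeterminate from each pathway. The *elementary forms* of $h$ are

$$1,\qquad G_h(y),\qquad 1-G_h(y),\qquad G_h(y)-G_h(y')\quad(y\preceq y').$$

Call a linear functional $\mathbb E$ on these polynomials *positive* if it is non-negative on every product of one elementary form from each pathway.

**Lemma 3.1.** *We have $S\in\mathcal F(H)$ if and only if $S(x)=\mathbb E\prod_hG_h(x_h)$ for some positive $\mathbb E$ with $\mathbb E1=1$.*

**Proof.** Given a free system, define $\mathbb E$ on a monomial as its expectation in the experiment using just the doses in that monomial. By no signalling, $\mathbb E$ agrees with expectation in any experiment containing the doses involved. Monotonicity then gives positivity.

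Conversely, the possible results of a schedule correspond to the forms

$$1-G_h(y_1),\quad G_h(y_1)-G_h(y_2),\quad\dots,\quad G_h(y_r),$$

which sum to 1. Give each joint result the value of $\mathbb E$ on the corresponding product. This defines a probability law. Deleting a dose merges two adjacent forms, so there is no signalling. ∎

In particular, for each fixed $H$, the set $\mathcal F(H)$ is described by a linear programme of size polynomial in $|\mathcal X|$.

## 4 The core conditions

For observational data, write $V=(C,U)$ with $C$ observed, and let $\sigma$ indicate the regime of data collection. The first three core conditions of Berzuini and Dawid say that (1) holds with the same $f$ in every regime, and that $U\perp\!\!\!\perp(X,\sigma)\mid C$. They imply

$$P(Y=0\mid X=x,C=c)=E\{1-f(x,c,U)\mid C=c\}.$$

Our results therefore apply to the observed regression within any stratum of $C$. Without determinism, we assume directly that this regression equals the interventional surface.

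We do not need their fourth condition, independence of the factors, or their insensitivity assumption.

## 5 Testing a pathway hypothesis

**Definition 5.1 (Tame and wild).** Consider two rules for simplifying a hypothesis with at least two pathways.

- *Rule 1.* Delete a graded factor that forms a pathway by itself, together with that pathway.
- *Rule 2.* Delete a nominal factor that belongs to every pathway.

A hypothesis is *tame* if some sequence of these deletions, possibly empty, turns it into a single pathway, a star of graded factors, or a triangle of graded factors. Otherwise it is *wild*.

**Theorem 5.1.**

*(a) If $H$ is tame, then $\mathcal F(H)=\mathcal D(H)$ for all numbers of levels. This set is the projection of an explicit linear system with $O(n|\mathcal X|)$ unknowns and constraints.*

*(b) If $H$ is wild and every factor has $k+1$ levels, then:*

1. *$\mathcal F(H)\ne\mathcal D(H)$ for every $k\ge2$;*
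2. *any linear system projecting onto $\mathcal D(H)$ has at least $1.5^k$ inequalities, and any semidefinite one has size $2^{\Omega(k^{2/13})}$;*
3. *for fixed $H$ and variable $k$, deciding whether $S\in\mathcal D(H)$ is NP-hard.*

### 5.1 Proof for tame hypotheses

Let $\mathcal C(H)$ be the cone of pairs $(\lambda,T)=\sum_g w_g(1,g)$, where $w_g\ge0$ and $g$ obeys $H$. The zero pattern obeys $H$, so $\lambda$ can always be increased.

We construct a linear system $\mathcal L(H)$, in $(\lambda,T)$ and auxiliary unknowns, with two properties.

- **(A)** For every positive $\mathbb E$, the pair $\lambda=\mathbb E1$, $T=\mathbb E\prod_hG_h$ extends to a solution.
- **(B)** Every solution has $(\lambda,T)\in\mathcal C(H)$.

Taking $\lambda=1$, and using Lemma 3.1 and $\mathcal D(H)\subseteq\mathcal F(H)$, then proves (a).

Let $e_i$ be the $i$th unit vector. Arrays and indeterminates are taken to be zero when an argument exceeds its top level. Put $\tau_iF(x)=F(x+e_i)$ and $\Delta_i=1-\tau_i$. Then

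$$\Delta_i(FF')=(\Delta_iF)F'+(\tau_iF)(\Delta_iF'). \tag{2}$$

When all factors are graded, the operator $(\Sigma F)(x)=\sum_{z\succeq x}F(z)$ inverts $\Delta_1\cdots\Delta_n$.

**A single pathway.** The system says that $T$ is non-increasing and $0\le T\le\lambda$. Property (A) is immediate, and (B) follows from $T=\int_0^\lambda1\{T>t\}\,dt$.

**Paths.** Let all factors be graded. An *$i$-path* moves by steps $+e_i$ or $-e_j$ with $j\ne i$. It ends when a step of the second kind takes it out of $\mathcal X$.

To each step $y-e_i\to y$ attach the *slab*

$$\{x:\ x_i=y_i,\ \ x_j\le y_j\text{ for }j\ne i\}.$$

Let $K_\gamma$ be the union of the slabs of a path $\gamma$. These slabs occupy consecutive levels of factor $i$, and their cross-sections shrink as the level rises.

**Lemma 5.2.** *Suppose that non-negative arrays satisfy $\mu+\Delta_i\nu=\sum_{j\ne i}\Delta_j\alpha^j$. Then there are $i$-paths $\gamma$ with weights $w_\gamma\ge0$ such that*

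$$\sum_\gamma w_\gamma1_{K_\gamma}=\Sigma\Delta_i\nu .$$

*Total weight $\mu(p)$ starts at each $p\in\mathcal X$. The remaining paths enter $\mathcal X$ by a step from level $x_i=-1$.*

**Proof.** The equation reads

$$\mu(x)+\nu(x)+\sum_j\alpha^j(x+e_j)=\nu(x+e_i)+\sum_j\alpha^j(x).$$

This is conservation of flow, with supply $\mu$, flow $\nu(x)$ on the arc $x-e_i\to x$, and flow $\alpha^j(x)$ on the arc $x\to x-e_j$. The network is acyclic, since $x_i-\sum_{j\ne i}x_j$ increases at each step. Hence the flow decomposes into paths as stated. The slab with corner $y$ receives weight $\nu(y)$, which gives the displayed sum. ∎

**The star.** The system is

$$T(0)\le\lambda,\qquad \nu=\Delta_2\cdots\Delta_nT\ge0,\qquad \Delta_1\nu=\sum_{j>1}\Delta_j\alpha^j,\qquad\alpha^j\ge0 .$$

For (A), write $G_j=G_{\{1,j\}}$. Then $\nu=\mathbb E\prod_j\Delta_jG_j\ge0$. Repeated use of (2) shows that we may take

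$$\alpha^j=\mathbb E\Big[(\Delta_1G_j)\prod_{1<l<j}\tau_1\Delta_lG_l\prod_{l>j}\Delta_lG_l\Big]\ge0.$$

For (B), apply Lemma 5.2 with $i=1$ and $\mu=0$ to obtain $T=\sum w_\gamma1_{K_\gamma}$. Each $1_{K_\gamma}$ has the form $\prod_j1\{x_j\le y_j(x_1)\}$, where $y_j$ is non-increasing and equals $-1$ beyond the last slab. It therefore obeys the star. Each $K_\gamma$ contains the origin, so the total weight is $T(0)\le\lambda$.

**The triangle.** Read indices modulo 3. The system requires $T(0)\le\lambda$ and non-negative arrays $\mu,\nu^i,\alpha^i,\beta^i$ with

$$\Delta_1\Delta_2\Delta_3T=\mu+\sum_{i=1}^3\Delta_i\nu^i, \tag{3}$$

$$\mu+\Delta_i\nu^i=\Delta_{i+1}\alpha^i+\Delta_{i-1}\beta^i\qquad(i=1,2,3). \tag{4}$$

For (A), put $A_i=G_{\{i,i+1\}}$ and

$$F_i=\Delta_iA_i,\qquad M_i=\tau_i\Delta_{i+1}A_i,\qquad Z_i=\tau_iA_i,\qquad W_i=\Delta_i\Delta_{i+1}A_i .$$

Only $A_j$ and $A_{j-1}$ involve $x_j$. Whenever we apply (2) in direction $j$, we take as first factor the term built from $A_j$. This gives

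$$\begin{aligned}
\Delta_1\Delta_2\Delta_3(A_1A_2A_3)&=F_1F_2F_3+M_1M_2M_3+\sum_i\big(W_iZ_{i+1}F_{i-1}+M_iZ_{i+1}W_{i-1}\big),\\
\Delta_i\big[(\Delta_{i+1}A_i)Z_{i+1}F_{i-1}\big]&=W_iZ_{i+1}F_{i-1}+M_iZ_{i+1}W_{i-1},\\
\Delta_{i+1}\big[F_iA_{i+1}F_{i-1}\big]&=F_1F_2F_3+W_iZ_{i+1}F_{i-1},\\
\Delta_{i-1}\big[M_iZ_{i+1}(\Delta_iA_{i-1})\big]&=M_1M_2M_3+M_iZ_{i+1}W_{i-1}.
\end{aligned}$$

Let $\mu=\mathbb E[F_1F_2F_3+M_1M_2M_3]$. Let $\nu^i,\alpha^i,\beta^i$ be the values of $\mathbb E$ on the three square brackets, in that order. The identities give (3) and (4). These definitions involve only products of one elementary form from each pathway, so the arrays are non-negative.

For (B), apply Lemma 5.2 to each equation in (4). A path entering from outside gives a set $K_\gamma$ that obeys a star, and hence the triangle.

The other paths can be grouped in threes, because the three flows have the same supply $\mu$. At each $p$ with $\mu(p)>0$, draw independently one $i$-path $\gamma_i$ starting at $p$ for each $i$, with probabilities proportional to the weights. Give total weight $\mu(p)$ to the resulting random set

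$$K=\{x\preceq p\}\cup K_{\gamma_1}\cup K_{\gamma_2}\cup K_{\gamma_3}.$$

The union is disjoint, since a point of $K_{\gamma_i}$ exceeds $p$ in coordinate $i$ and in no other. By (3), the weighted indicators of all the sets constructed sum to $\Sigma(\mu+\sum_i\Delta_i\nu^i)=T$. Each set contains the origin, so the total weight is $T(0)$.

It remains to show that $1_K$ obeys the triangle. Let $G_{\{i,j\}}(x_i,x_j)$ indicate that some $y\in K$ has $y_i\ge x_i$ and $y_j\ge x_j$. The product of these three patterns is 1 on $K$.

If $x\notin K$, then $x_i>p_i$ for some $i$, and every $y\in K$ with $y_i\ge x_i$ lies in $K_{\gamma_i}$. If $\gamma_i$ has no slab at level $x_i$, there is no such $y$. Otherwise $x$ exceeds the corner of that slab in some coordinate $j$, and so exceeds all later slabs in that coordinate. In both cases the product vanishes at $x$.

**Reversing Rule 1.** Suppose that deleting factor $i$ gives $H'$. Let $T_t$ be the slice of $\Delta_iT$ at $x_i=t$. Require each $(\lambda_t,T_t)$ to satisfy $\mathcal L(H')$, with $\sum_t\lambda_t\le\lambda$.

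For (A), use the positive functionals $F\mapsto\mathbb E[F\,\Delta_iG_{\{i\}}(t)]$, whose masses sum to $\mathbb EG_{\{i\}}(0)\le\lambda$. For (B), multiply the patterns representing $T_t$ by $1\{x_i\le t\}$ and sum over $t$.

**Reversing Rule 2.** Require $(\lambda,T(\cdot,t))$ to satisfy $\mathcal L(H')$ at each level $t$ of the deleted factor.

For (A), restrict $\mathbb E$ to doses with that level. For (B), the case $\lambda=0$ is trivial. Otherwise draw one pattern independently for each level from its normalised mixture, and assemble them. The result obeys $H$, since the factor is nominal and is available to every pathway.

Each reversal takes one copy of the previous system per level, and adds a bounded number of unknowns and constraints per level. This gives the stated size. ∎

### 5.2 Proof for wild hypotheses

Call a set of factors *linked* if it lies within some pathway. A *block* is one nominal factor or a pair of graded factors.

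**Lemma 5.3.** *If $H$ is wild, there are disjoint sets $P,Q,L$ such that $P\cup L$ and $Q\cup L$ are linked, and one of the following holds.*

*(I) $P$ and $Q$ are blocks, and $P\cup Q\cup L$ is not linked.*

*(II) $L=\emptyset$, $P=\{i,u\}$ and $Q=\{j,v\}$, with $i,j$ graded and $u,v$ nominal, and none of $\{i,j\},\{i,v\},\{j,u\}$ is linked.*

**Proof.** The rules do not change which sets of the remaining factors are linked. We may therefore assume that neither rule applies and that there are at least two pathways. Suppose that neither (I) nor (II) occurs.

A minimal unlinked set cannot contain two disjoint blocks, since its other members could serve as $L$ in (I). It therefore consists of one nominal and one graded factor, or of two or three graded factors.

Suppose that there are nominal factors. A factor belonging to no minimal unlinked set lies in every pathway. As Rule 2 does not apply, every nominal factor is unlinked to some graded factor. Call a graded factor *deficient* if it is unlinked to some nominal factor.

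Since (I) fails, a deficient factor $i$ is linked to no other graded factor. Let $N_i$ be the set of nominal factors linked to it. Since (II) fails, these sets are nested. Choose a deficient $i$ with smallest $N_i$. A member of $N_i$ would be linked to every graded factor, so $N_i$ is empty. Then Rule 1 applies to $i$, a contradiction.

Hence all factors are graded, and each lies in a linked pair. Suppose that a pathway $h$ has at least three members. Take $z\notin h$ and a minimal unlinked set $N\subseteq h\cup\{z\}$. There are two cases.

- If $N=\{z,i\}$, choose $y\ne z$ linked to $z$, and $i'\in h\setminus\{i,y\}$. Put $P=\{z,y\}$ and $Q=\{i,i'\}$.
- If $N=\{z,i,j\}$, choose $j'\in h\setminus\{i,j\}$. Put $P=\{z,i\}$ and $Q=\{j,j'\}$.

Both give (I) with $L=\emptyset$. So the pathways are the edges of a graph, and no two are disjoint. Such a graph is a star or a triangle, contrary to wildness. ∎

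**Lemma 5.4.** *Let $H$ be wild, with levels $0,\dots,k$ for each factor. There are cells $y^s,z^t,x^{st}$ $(1\le s,t\le k)$ and an affine function $D(S)$ with the following properties.*

*(a) $D$ is a sum of at most $3|\mathcal X|$ terms of the form $1-S(x)$ or $S(x)-S(x')$ with $x\preceq x'$.*

*(b) If $g$ obeys $H$ and $D(g)=0$, then $g(x^{st})=g(y^s)g(z^t)$.*

*(c) Suppose that a law is given for each pair of bits $(\xi_s,\zeta_t)$, with consistent one-bit marginals. Then there is an explicit $S\in\mathcal F(H)$ with*

$$D(S)=0,\qquad S(y^s)=E\xi_s,\qquad S(z^t)=E\zeta_t,\qquad S(x^{st})=E\xi_s\zeta_t .$$

*If the given laws are marginals of one law on all $2k$ bits, then $S\in\mathcal D(H)$.*

**Proof.** Take $P,Q,L$ from Lemma 5.3. Write $(a,b,l)$ for the cell with doses $a,b,l$ on these sets and zero elsewhere, where $l\in\{0,1\}^L$. Write $\mathbf 1$ for the all-ones vector, possibly empty.

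Define doses $a^s$ and patterns $\phi_\xi$ on $\mathcal X_P$ as follows.

| $P$ | $a^s$ | $\phi_\xi(a)$ |
|---|---|---|
| nominal factor | $s$ | $\xi_a$ if $a\ne0$; otherwise 1 |
| graded pair | $(s,k+1-s)$ | $1$, $\xi_{a_1}$ or $0$, as $a_1+a_2$ is below, equal to or above $k+1$ |
| $\{i,u\}$ in (II) | $(1,s)$ | $\xi_{a_u}$ if $a_i,a_u\ne0$; otherwise 1 |

Define $b^t$ and $\phi'_\zeta$ on $\mathcal X_Q$ in the same way. Set

$$y^s=(a^s,0,\mathbf1),\qquad z^t=(0,b^t,\mathbf1),\qquad x^{st}=(a^s,b^t,\mathbf1).$$

Call $x'$ an *$h$-witness* for $x$ if $g(x')=1$ and $x'_h=x_h$. If $g$ obeys $H$ and $x$ has a witness for every pathway, then $g(x)=1$.

*Case (I).* Let $D$ be the sum of the non-negative slacks in these equations:

- $g(0,0,\mathbf1)=1$, and $g(a,b,l)=1$ whenever $l\ne\mathbf1$;
- if $P$ is a pair, $g(a,b,\mathbf1)=g(0,b,\mathbf1)$ whenever $a$ has a zero coordinate;
- the corresponding equations for $Q$.

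Suppose that $D(g)=0$. Every pathway omits a factor of $L$, $P$ or $Q$. Consider the cell $(a,b,\mathbf1)$, and set the omitted factor to zero. This yields a witness always if the factor is in $L$. It does so when $g(0,b,\mathbf1)=1$ if the factor is in $P$, and when $g(a,0,\mathbf1)=1$ if it is in $Q$. Hence

$$g(a,b,\mathbf1)\ge g(a,0,\mathbf1)\,g(0,b,\mathbf1).$$

Conversely, let $g(a,b,\mathbf1)=1$. If $Q$ is a graded pair, monotonicity gives $g(a,0,\mathbf1)=1$. If $Q$ is nominal, then $(a,b,\mathbf1)$ is a witness for $(a,0,\mathbf1)$ on pathways omitting $Q$. The other pathways have witnesses by the preceding argument, since $g(0,0,\mathbf1)=1$. So again $g(a,0,\mathbf1)=1$. By symmetry $g(0,b,\mathbf1)=1$.

*Case (II).* Let $D$ be the sum of $1-g(a,b)$ over cells in which factors $i$ and $j$ are zero. Every pathway meets $P\cup Q$ within $P$, $Q$ or $\{u,v\}$. If $D(g)=0$, those of the third kind always have witnesses.

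If $g(y^s)=g(z^t)=1$, these two cells supply the other witnesses for $x^{st}$. If $g(x^{st})=1$, then $x^{st}$ and the origin supply the other witnesses for $y^s$ and for $z^t$. This proves (a) and (b) in both cases.

For (c), choose pathways $h\supseteq P\cup L$ and $h'\supseteq Q\cup L$. They are necessarily distinct. Put $G_h=\phi_\xi(x_P)$ and $G_{h'}=\phi'_\zeta(x_Q)$ when no coordinate of $x_L$ is zero, and set both to 1 otherwise. Set all other pathways to 1. For any values of the bits, the product obeys $H$, has $D=0$, and takes the values $\xi_s,\zeta_t,\xi_s\zeta_t$ at the named cells.

Doses of $h$ involving different bits are incomparable, and likewise for $h'$. An experiment therefore involves at most one $\xi_s$ and one $\zeta_t$, so the given laws define a free system. Its surface is obtained by replacing $\xi_s,\zeta_t,\xi_s\zeta_t$ by their expectations, which preserves the identity $D=0$. A joint law makes this surface a mixture of the patterns just constructed. ∎

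Let $\psi$ be an affine function of the quantities $\xi_s,\zeta_t,\xi_s\zeta_t$ that is non-negative for all values of the bits. This is a *Bell inequality*. Define $\psi(S)$ by substituting $S(y^s),S(z^t),S(x^{st})$. Let $B$ be the sum of the absolute values of its coefficients, including the constant. Then

$$\psi(S)+B\,D(S)\ge0\qquad\text{for all }S\in\mathcal D(H). \tag{5}$$

Indeed, a pattern obeying $H$ has either $D=0$, when Lemma 5.4(b) applies, or $D\ge1$.

**Proof of (b)1.** Take the Clauser–Horne (1974) inequality

$$\psi=\xi_1+\zeta_1-\xi_1\zeta_1-\xi_1\zeta_2-\xi_2\zeta_1+\xi_2\zeta_2\ge0 .$$

Following Popescu and Rohrlich (1994), let each pair $(\xi_s,\zeta_t)$ consist of equal fair bits, except that $\xi_2$ and $\zeta_2$ are opposite. Lemma 5.4(c) gives $S\in\mathcal F(H)$ with $D(S)=0$ and $\psi(S)=-1/2$. This violates (5).

**Proof of (b)2.** The equation $D=0$ defines a face of $\mathcal D(H)$. Within it, the equation $\sum_s\{S(y^s)+S(z^s)-2S(x^{ss})\}=0$ defines a further face. By Lemma 5.4, the map $S\mapsto(S(x^{st}))$ takes this face onto the correlation polytope

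$$\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^k\}.$$

Every linear lift of that polytope has at least $1.5^k$ inequalities (Kaibel and Weltge, 2015). Every semidefinite lift has size $2^{\Omega(k^{2/13})}$ (Lee, Raghavendra and Steurer, 2015, Theorem 1.1). Taking faces and projections does not increase the size of a lift.

**Proof of (b)3.** We reduce from graph 3-colouring, which is NP-hard. Given a graph with $r\ge1$ vertices, put $k=3r+1$ and $\eta=k^{-2}$. Index the bits by a flag $*$ and by the $3r$ *labels* (vertex, colour). Two distinct labels *conflict* if they have the same vertex, or the same colour and adjacent vertices.

Define a symmetric array by

$$p_{**}=3\eta,\qquad p_{*s}=\eta,\qquad p_{ss}=k\eta$$

for labels $s$. For distinct labels, put $p_{st}=0$ if they conflict and $p_{st}=\eta$ otherwise. There are pair laws with $E\xi_s=E\zeta_s=p_{ss}$ and $E\xi_s\zeta_t=p_{st}$, since $p_{st}\le\min(p_{ss},p_{tt})$ and $p_{ss}\le1/4$. Let $S$ be the surface given by Lemma 5.4(c).

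Suppose that the graph has a 3-colouring. We construct a random set of indices, whose indicator will be both $\xi$ and $\zeta$.

- Give mass $\eta$ to each of the three cyclic shifts of the colouring, with $*$ adjoined.
- Give mass $\eta$ to each non-conflicting pair of labels that has not yet occurred together.
- Each label now has probability at most $(k-1)\eta$. Use singletons to raise it to $k\eta$.

The total mass is at most $3\eta+(k-1)k\eta\le1$. Put the remainder on the empty set. This law has moments $p$, so $S\in\mathcal D(H)$.

Suppose instead that there is no 3-colouring. Then

$$\psi=(r-1)\xi_*-\sum_{t\ne*}\xi_*\zeta_t+\sum_{\text{conflicts }s<t}\xi_s\zeta_t+k\sum_s(\xi_s+\zeta_s-2\xi_s\zeta_s)$$

is a Bell inequality. When $\xi\ne\zeta$, the last term is at least $k$. When $\xi=\zeta$, note that a conflict-free set has at most $r-1$ labels, so the size of any set of labels exceeds its number of conflicts by at most $r-1$.

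But $D(S)=0$ and $\psi(S)=-3\eta$. By (5),

$$\max_x|S(x)-S'(x)|\ \ge\ \frac{3\eta}{B(1+6|\mathcal X|)}\qquad\text{for all }S'\in\mathcal D(H). \tag{6}$$

Here $B=O(k^2)$ and $|\mathcal X|=(k+1)^n$, so the reduction has polynomial size and an inverse polynomial gap. ∎

**Remark 1 (Sharp prevalence bound).** Let $H$ be tame, and let $S$ be any non-increasing surface. Under (1), the least possible proportion of contexts that disobey $H$ is

$$1-\max\{\lambda:\ (\lambda,T)\text{ satisfies }\mathcal L(H),\ \ S-T\text{ is non-increasing},\ \ 0\le S-T\le1-\lambda\}.$$

In any population, the obedient contexts supply a feasible $(\lambda,T)$. Conversely, any feasible $S-T$ is a combination of patterns of total weight $1-\lambda$, by the single-pathway case.

**Remark 2 (Continuous factors).** The equality in (a) persists when graded factors range over $[0,1]$ and schedules are finite. On each finite grid, a free surface is a mixture of obedient patterns, which extend to the whole space as step functions. The obedient patterns form a compact set in the product topology, and the Radon probability measures on this set are weakly compact. The finite intersection property gives one mixture matching the whole surface.

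## 6 Testing with continuous factors

Let $d$ graded factors range over $[0,1]$, and let each nominal factor have at most $k+1$ levels. We observe $N$ independent copies of $(X,Y)$, where $P(Y=0\mid X=x)=S(x)$ is non-increasing. The factors may be dependent, but $X$ has density at most $\Lambda$ relative to the uniform distribution. Put

$$\operatorname{dist}(S)=\inf_{S'\in\mathcal D(H)}E|S(X)-S'(X)|.$$

**Theorem 6.1.** *Fix $H$, $\Lambda$ and $0<\delta\le1/6$. For each $\varepsilon>0$ there is a test of $S\in\mathcal D(H)$ with level $\delta$, and with power at least $1-2\delta$ whenever $\operatorname{dist}(S)\ge\varepsilon$. Its sample size is polynomial in $k$ and $1/\varepsilon$.*

*If $H$ is tame, the running time is also polynomial. If $H$ is wild, no such test runs in polynomial time, even for uniform $X$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Divide each graded axis into $m$ equal intervals. Together with the nominal levels, these define $J$ bins $I$, with lower and upper corners $I^-$ and $I^+$. Let $N_I$ be the number of observations in $I$, and $\hat S_I$ the proportion of them with $Y=0$.

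Put $\ell=\log(2J/\delta)$ and $r_I=\{\ell/(2N_I)\}^{1/2}$. For empty bins put $\hat S_I=0$ and $r_I=1$. Accept if some $T\in\mathcal D(H)$ on the grid of corners satisfies

$$T(I^+)\le\hat S_I+r_I,\qquad T(I^-)\ge\hat S_I-r_I\qquad\text{for all }I. \tag{7}$$

By Hoeffding's inequality, conditional on the observed factors, $S$ itself satisfies (7) with probability at least $1-\delta$. This proves the level, for every $N$ and every design.

If both $S$ and $T$ satisfy (7), then for $x\in I$,

$$|S(x)-T(I^-)|\le\{S(I^-)-S(I^+)\}+\{T(I^-)-T(I^+)\}+2r_I .$$

For fixed nominal levels, the bins form at most $dm^{d-1}$ diagonal strings, along which the differences in braces telescope. The step function $x\mapsto T(I^-)$ belongs to $\mathcal D(H)$. Hence

$$\operatorname{dist}(S)\le\frac{2\Lambda d}{m}+2\sum_IP(X\in I)\,r_I .$$

Now $r_I^2\le\ell/(N_I+1)$ and $E\{(N_I+1)^{-1}\}\le\{NP(X\in I)\}^{-1}$. By the Cauchy–Schwarz inequality, the last sum has expectation at most $(\ell J/N)^{1/2}$.

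Take $m\ge8\Lambda d/\varepsilon$ and $N\ge16\ell J/(\delta\varepsilon)^2$. By Markov's inequality, the bound on $\operatorname{dist}(S)$ is at most $3\varepsilon/4$ with probability at least $1-\delta$. This proves the power, with room to round the $r_I$ upwards to rationals. For tame $H$, Theorem 5.1 makes (7) a linear programme of polynomial size.

For wild $H$, extend the table built from a graph in Section 5.2 to a step function, using $k+1$ equal intervals on each graded axis. If the graph is 3-colourable, this surface belongs to $\mathcal D(H)$.

Otherwise, take any $S'\in\mathcal D(H)$ on the continuum. Its table of bin averages under the uniform design also belongs to $\mathcal D(H)$. To see this, choose an independent uniform point in each interval of each axis, restrict $S'$ to the resulting grid, and average. By (6), the step function has distance at least an inverse polynomial in $k$.

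Observations from the step function can be simulated efficiently. A polynomial-time test would therefore decide 3-colourability with error at most $1/3$. ∎

## 7 Examples

**Order of interaction.** For $n$ graded factors, let $H$ consist of all sets of size $r<n$, so that no mechanism involves more than $r$ factors. This is tame exactly when $r=1$ or $(n,r)=(3,2)$. Three-way interaction among three factors is thus the only higher-order case with an efficient complete test.

**No monotonicity.** If all factors are nominal, every hypothesis with more than one pathway is wild.

**A genetic modifier.** Let $t$ be time, $A$ and $B$ graded exposures, and $G$ a nominal genotype. The hypothesis $\{t,A,G\},\{t,B,G\}$ reduces to a star and is tame. The stronger hypothesis $\{t,A,G\},\{t,B\}$ confines the genotype to one pathway, and is wild.

## 8 Relations with previous work

The disjunction of mechanisms is Rothman's (1976) sufficient-cause model. Sufficient empirical conditions for interaction were given by VanderWeele and Robins (2008) for two and three binary factors, and by VanderWeele and Richardson (2012) for any number of binary factors. VanderWeele (2010) treated three-level factors. VanderWeele, Chen and Ahsan (2011) and Berzuini and Dawid (2013) treated dichotomised continuous factors.

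Ramsahai (2013) connected interdependence with convex polytopes, and developed a probabilistic version of the theory. For a small table, complete conditions can be found by enumerating patterns. However, three five-level graded factors already have 267,227,532 patterns. System (3)–(4) uses ten auxiliary unknowns per cell.

Berzuini and Dawid (2016) allow a stochastic response given the context. Their noisy-OR point null is covered by the argument opening Section 3. Free systems go further by dropping the context variable.

Robins, VanderWeele and Gill (2015) derived a Bell inequality from a test for causal interaction. Theorem 5.1 identifies the pathway hypotheses whose own tests have this character.

Definition 3.1 adapts the consistent-marginals framework of Vorob'ev (1962), Fine (1982) and Abramsky and Brandenburger (2011). Part (a) is not an extension theorem for marginals. Even for a star or triangle, a free system may have no global joint law: place a Popescu–Rohrlich box on incomparable doses of two pathways. What the theorem reproduces deterministically is the surface.

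Linearising products of constraints is the method of Sherali and Adams (1990). The star system is a flow version of Strassen's (1965) monotone coupling theorem. NP-hardness of membership in correlation polytopes is due to Pitowsky (1991), and we gave a direct reduction in order to obtain the gap (6). The contributions here are the triangle characterisation, the classification, and the coincidence of tractability with the dispensability of determinism.

## 9 Illustrative study: an interaction hidden by dichotomisation

Consider three graded factors and the following hypothetical values of $4S$. Each entry lists $x_2=0,1,2$.

| | $x_3=0$ | $x_3=1$ |
|---|---|---|
| $x_1=0$ | 4, 3, 1 | 4, 2, 1 |
| $x_1=1$ | 3, 2, 1 | 2, 1, 0 |
| $x_1=2$ | 1, 1, 0 | 1, 0, 0 |

Put

$$\chi_t=S(0,2,t)-S(1,2,t)+S(1,1,t)-S(2,1,t)+S(2,0,t).$$

For a pattern, $\chi_t$ counts the runs of ones along these five cells. If the pattern obeys the triangle, raising $x_3$ intersects its set of ones with a rectangle. That rectangle meets the five cells in an interval, so $\chi_1\le\chi_0$. For an arbitrary pattern, $\chi_1-\chi_0\le2$.

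In the table, $\chi_1-\chi_0=1/4$. Hence at least one context in eight has a three-way mechanism. By Theorem 5.1(a), the triangle is refuted even without deep determinism.

Yet every $2\times2\times2$ subtable is compatible with the triangle. The two slices are the upper-orthant probabilities of the uniform laws on

$$\{(1,2),(2,1),(0,1),(1,0)\}\quad\text{and}\quad\{(0,2),(1,1),(2,0),(0,0)\}.$$

On a $2\times2$ subgrid, the only non-empty upper set that is not an orthant is L-shaped. Over the nine subgrids, its masses in quarters are $4,3,2,3,2,2,2,2,2$ under the first law and $3,3,2,3,2,1,2,1,0$ under the second.

The laws are therefore stochastically ordered on each subgrid. A monotone coupling represents the subtable by nested rectangles, which obey a star. When the factors are independent, every dichotomised table is an average of such subtables, and so also conceals the interaction.

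## 10 Discussion

For tame hypotheses, an investigator who rejects deep determinism but accepts non-signalling monotone pathways can use exactly the same tests as one who accepts it. For wild hypotheses, determinism supplies extra constraints, but using all of them is NP-hard. Lemma 3.1 then provides a polynomial-size test that is valid under either view and complete under the weaker one.

The results have limits. Monotonicity along a schedule is an assumption about individual pathways, and is stronger than monotonicity of the risk. The classification allows arbitrary numbers of levels, so a wild hypothesis may be easier when some factors are binary. The sample size in Theorem 6.1 has not been optimised. Finally, observational use still requires control of confounding.
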